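\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ph}{\hat P_T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Prf}{\noindent{\em Proof:}\ }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{The Sample Size at Which an Input Normal Filter\\ Becomes Well Conditioned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a stable input normal pair $(A,B)$ be driven in steady state by white Gaussian noise.
We determine, up to absolute constants, how many samples bring its empirical Grammian close to the identity.
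The answer is $N=D+\max_j q_j\log(j+1)$, where $D$ is the peak group delay of the poles and
$q_1\ge\dots\ge q_n$ are the eigenvalues of the solution of $Q-AQA^*=\Ib$.
With $T\ge q_1$ samples, the expected error in spectral norm has order $\sqrt{N/T}+N/T$.
For every $T$, the expected shortfall of the smallest eigenvalue has order $\min(1,\sqrt{N/T})$.
The constants do not depend on the state dimension, the number of inputs or the poles.
\end{abstract}

\section{EMPIRICAL GRAMMIANS}\label{Intro}

This paper determines how much data an input normal filter needs before its regression problem is well conditioned.
Let $A$ be a real $n\times n$ matrix whose eigenvalues, $\lambda_1,\dots,\lambda_n$, lie in the open unit disc,
and let $B$ be a real $n\times d$ matrix. The pair is {\em input normal} (IN) when $AA^*+BB^*=\Ib$.
We drive it with independent $N(0,\Ib_d)$ vectors $\epsilon_t$ and observe the stationary state:
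\begin{equation}\label{Model}
z_{t+1}=Az_t+B\epsilon_t,\qquad \Ph=\frac1T\sum_{t=1}^T z_tz_t^* .
\end{equation}

Riedel \cite{Riedel} shows that every stable controllable pair is equivalent to a Hessenberg IN pair
described by $nd$ Givens rotations. The statistical case for that representation rests on the limit $\Ph\to\Ib$.
Suppose that we measure $y_t=Cz_t+e_t$, where $e_t$ is scalar white noise of variance $\sigma^2$, independent of the input.
Given the input, the least squares estimate of $C$ has covariance $\sigma^2(T\Ph)^{-1}$.
The regression is therefore perfectly conditioned in the limit.
The limit does not say how large $T$ must be, or how this depends on the filter.

We prove that, for every stable IN pair and every $T\ge q_1$,
\begin{equation}\label{Law}
\E\|\Ph-\Ib\|\asymp\sqrt{\frac NT}+\frac NT,\qquad
N=\max_\omega\sum_{j=1}^n\frac{1-|\lambda_j|^2}{|e^{i\omega}-\lambda_j|^2}+\max_{j}\,q_j\log(j+1),
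\end{equation}
with absolute constants in both directions. Here $q_1\ge\dots\ge q_n$ are the eigenvalues of $Q=\sum_{k\ge0}A^kA^{*k}$.
The same $N$ governs the smallest eigenvalue of $\Ph$ on its own, and hence the largest variance in the regression.
The following examples, with $0\le\rho<1$, are verified in Section \ref{RegSect}.
\begin{center}
\begin{tabular}{lll}
Filter & Inputs & Order of $N$\\ \hline
$A=\rho\Ib$ & $n$ & $n/(1-\rho)$\\
$A=\rho\times$ cyclic shift & $n$ & $n+\log(n+1)/(1-\rho)$\\
parallel delay lines of nearly equal length & $d\le n$ & $n+(n/d)\log(n+1)$\\
Laguerre filter with pole $\rho$ & $1$ & $n\log(n+1)/(1-\rho)$
\end{tabular}
\end{center}
In the first two rows the powers $A^k$ have the same singular values.
No bound based only on the dimension and the decay rate can be sharp for both.

The result covers every stable controllable pair. If $P$ is its controllability Grammian,
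the change of state $z\to P^{-1/2}z$ makes the pair IN.
Then (\ref{Law}) gives the relative error $\|P^{-1/2}\Ph P^{-1/2}-\Ib\|$,
with $q_j$ the eigenvalues of $P^{-1}\tilde Q$, where $\tilde Q-A\tilde QA^*=P$.

The asymptotic theory of IN filters, also called rational orthonormal bases, is treated in \cite{HVW};
see \cite{LLMC} for recent work on bias and pole selection.
Finite sample bounds for empirical Grammians have been obtained from the Hanson--Wright inequality \cite{BM,JP}
and from lower tail estimates on blocks of data \cite{SMTJR,Ziemann}.
These arguments take a union bound over a net of the sphere.
When used to compare $\Ph$ with the stationary Grammian, they require the dimension times a memory length,
that is, $T$ of order $nq_1$ or more. Our $N$ never exceeds a constant times $nq_1$, and can be smaller by a factor of order $n/\log n$.
General inequalities for chaos and for Gaussian matrices \cite{KMR,BBvH} also apply, but can lose powers of $\log n$.
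Such a loss would hide the second term of $N$.
For a single delay line, the order $n\log n$ reflects the known norm of a random Toeplitz matrix \cite{Meckes,SV}.
We know of no earlier two-sided estimate for general pairs.

The closest results in form are those of Koltchinskii and Lounici \cite{KL} for independent samples,
and of Lata{\l}a, van Handel and Youssef \cite{LvHY} for matrices with independent entries.
We take from \cite{LvHY} the grouping of indices into blocks of doubly exponential size.
The Gaussian comparison in Section \ref{UpSect} is of the Chevet--Gordon type; a related use is in \cite{vH}.
The partition of the circle in Section \ref{DefSect} is a matrix version of a construction used for
embeddings of scalar model spaces; see \cite{Baranov}.

{\em Notation:}
The star denotes the conjugate transpose. We write $\|\cdot\|$ for the Euclidean and spectral norms,
$\|\cdot\|_F$ for the Frobenius norm, $s_1\ge s_2\ge\cdots$ for singular values and $\kappa$ for the condition number.
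The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.
An integral in $\omega$ without a differential is taken against $d\omega/2\pi$, and $|J|$ is the length of an arc $J$.
A prime denotes an independent copy. For a random matrix $Y$, $\Cov(Y)$ is the covariance of the vector of its entries.
The data matrix is $Z=(z_1|\cdots|z_T)$, and $X=ZZ^*-T\Ib$.

\section{Delay and Memory of Input Normal Pairs}\label{DefSect}

Throughout, $(A,B)$ is a stable IN pair, so $\|A\|\le1$.
The autocovariances $R_k=\E z_{t+k}z_t^*$ are $R_k=A^k$ and $R_{-k}=A^{*k}$ for $k\ge0$.
With $H(\zeta)=(\zeta\Ib-A)^{-1}B$, the spectral density is
\begin{equation}\label{Spec}
S(\omega)=\sum_kR_ke^{-ik\omega}=H(e^{i\omega})H(e^{i\omega})^*,\qquad \int S=\Ib .
\end{equation}
Let $p_\lambda(\omega)=(1-|\lambda|^2)/|e^{i\omega}-\lambda|^2$ be the Poisson kernel.

\begin{defn}
The {\em group delay} is $\tau(\omega)=\tr S(\omega)=\sum_jp_{\lambda_j}(\omega)$.
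The {\em memory lengths} $q_1\ge\dots\ge q_n\ge1$ are the eigenvalues of the solution of $Q-AQA^*=\Ib$. We set
\[
D=\max_\omega\tau(\omega),\qquad M=\max_jq_j\log(j+1),\qquad N=D+M .
\]
\end{defn}

\begin{thm}\label{Main}
Let $(A,B)$ be a stable IN pair, driven in steady state by independent $N(0,\Ib_d)$ inputs.
\begin{itemize}
\item[(a)] For every $T\ge1$, $\ \E\|\Ph-\Ib\|\lesssim\sqrt{N/T}+N/T$.
\item[(b)] For every $T\ge q_1$, $\ \E\|\Ph-\Ib\|\gtrsim\sqrt{N/T}+N/T$.
\item[(c)] For every $T\ge1$, $\ \E\,\big(1-\lambda_{\min}(\Ph)\big)_+\asymp\min\big(1,\sqrt{N/T}\big)$.
\end{itemize}
\end{thm}

The upper bounds are proved in Section \ref{UpSect} and the lower bounds in Section \ref{LowSect}.
This section contains the deterministic part of the argument.
We first compare the memory lengths with the half-lives
\[
t_j=\min\{k\ge1: s_j(A^k)\le1/2\}.
\]

\begin{lem}\label{Basic}
We have $n\le D$, $q_1\le D$, $t_j\le4q_j$ and $\|S(\omega)\|\le16q_1$.
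Moreover, $M\le4\max_jt_j\log(j+1)$.
\end{lem}

\Prf
The mean of $\tau$ is $n$. By Parseval's identity, $Q\le\sum_kR_kR_k^*=\int S^2\le D\Ib$.
The matrices $A^kA^{*k}$ decrease with $k$, so
\begin{equation}\label{Qlow}
Q\ge(k+1)A^kA^{*k}.
\end{equation}
Taking $k=t_j-1$ gives $t_j\le4q_j$. Next, $\|S\|\le2\sum_{k\ge0}\|A^k\|\le4t_1\le16q_1$.

Let $M_0=\max_jt_j\log(j+1)$. Fix $j$ and put $\ell=\lfloor M_0/\log(j+1)\rfloor\ge t_j$.
Then $t_1\le M_0/\log2\le2j\ell$, and so $q_1\le\sum_k\|A^k\|^2\le\frac43t_1\le\frac83j\ell$.
Write $A^{*\ell}=L+F$, where $\|L\|\le1/2$ and $F$ has rank less than $j$.
The conditions $FL^mx=0$ for $0\le m<j$ define a subspace of codimension at most $j(j-1)$.
On it, $A^{*m\ell}x=L^mx$ for $m\le j$. A unit vector in this subspace therefore satisfies
\[
x^*Qx=\sum_{k\ge0}\|A^{*k}x\|^2\le\ell\sum_{m<j}4^{-m}+4^{-j}q_1\le2\ell .
\]
Thus $q_r\le2\ell$ for $r>j(j-1)$. Given $r$, take $j=\lfloor\sqrt r\rfloor$.
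Since $r+1\le(j+1)^2$, we obtain $q_r\log(r+1)\le4M_0$.
\eop

In particular, $N\lesssim nq_1$ and $D\le N\lesssim D\log(n+1)$.
The poles alone determine $N$ to within a logarithm.

For a real matrix $\Phi=(\phi_1|\cdots|\phi_T)$, let $\hat\Phi(\omega)=\sum_t\phi_te^{-it\omega}$. Then
\begin{equation}\label{CovZ}
\E(\tr\Phi^*Z)^2=\int\hat\Phi^*S\,\hat\Phi,\qquad\text{and}\qquad \|\Cov(Z)\|\le\min(D,\,16q_1,\,T).
\end{equation}
The bound by $T$ follows from $\E(\tr\Phi^*Z)^2\le(\sum_t\|\phi_t\|)^2$.

The next theorem bounds the spectral density by a step function which has few short steps.

\begin{thm}\label{Arcs}
The circle can be partitioned into finitely many dyadic arcs $J$, with real symmetric matrices $\Sigma_J$, such that
\begin{itemize}
\item[(i)] $S(\omega)\le\Sigma_J$ for $\omega\in J$, and $\tr\Sigma_J\le16D$;
\item[(ii)] $\big\|\sum_J|J|\,\Sigma_J\big\|\lesssim1$;
\item[(iii)] the number $\nu(\eta)$ of arcs of length $\eta$ satisfies $\log(\nu(\eta)+1)\lesssim M\eta$.
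\end{itemize}
\end{thm}

The arcs are chosen so that $H$ continues analytically to a disc around each of them.
A short arc carries an approximate eigenvector of $A^*$, and many short arcs force many directions with long memory.

\medskip
\Prf
The function $\delta(\omega)=s_n(e^{i\omega}\Ib-A)$ is $1$-Lipschitz, with values in $(0,2]$.
Summing the series in (\ref{Spec}) gives $S=(\Ib-e^{-i\omega}A)^{-1}+(\Ib-e^{i\omega}A^*)^{-1}-\Ib$, so $\|S\|\le2/\delta$.
Bisect the circle repeatedly, and stop at an arc $J$ as soon as $8|J|\le\inf_J\delta$.
Let $\omega_J$ be the midpoint of $J$. The parent of $J$ failed the test, so
\begin{equation}\label{Whit}
8|J|\le\delta(\omega_J)\le18|J|,\qquad |J|\le1/4 .
\end{equation}

(i) Let $\Delta_J$ be the disc of radius $|J|$ about $\zeta_J=e^{i\omega_J}$. On this disc,
\[
H(\zeta)=\big(\Ib+(\zeta-\zeta_J)(\zeta_J\Ib-A)^{-1}\big)^{-1}H(\zeta_J),
\]
and the first factor has norm at most $8/7$. Hence
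\begin{equation}\label{Hdisc}
\|H(\zeta)\|_F^2\le2D,\qquad\|H(\zeta)\|^2\le\frac1{2|J|}\qquad(\zeta\in\Delta_J).
\end{equation}
With the real part taken entrywise and the integral taken with respect to area, define
\[
\Sigma_J=\frac8{\pi|J|^2}\,{\rm Re}\int_{\Delta_J}H(\zeta)H(\zeta)^* .
\]
For $\omega\in J$, the disc of radius $|J|/2$ about $e^{i\omega}$ lies in $\Delta_J$.
The function $\|x^*H(\zeta)\|^2$ is subharmonic, and $W\le2\,{\rm Re}\,W$ for every Hermitian $W\ge0$.
This gives $S(\omega)\le\Sigma_J$. The trace bound follows from (\ref{Hdisc}).

(ii) The rows of $(B|A)$ are orthonormal. Complete them to an orthogonal matrix
$U=\left(\begin{smallmatrix}U_1&U_2\\B&A\end{smallmatrix}\right)$.
Let $\zeta\in\Delta_J$ with $|\zeta|<1$. For $u\in\mathbb C^d$, put $v=H(\zeta)u$ and $y=U_1u+U_2v$.
Then $U$ maps $(u,v)$ to $(y,\zeta v)$. By (\ref{Hdisc}),
\[
\|y\|^2=\|u\|^2+(1-|\zeta|^2)\|v\|^2\le2\|u\|^2 .
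\]
Applying $U^*$ gives $v=U_2^*y+\zeta A^*v$. That is, $v=\check H(\zeta)y$, where $\check H(\zeta)=(\Ib-\zeta A^*)^{-1}U_2^*$.
Therefore $\|x^*H(\zeta)\|^2\le2\|x^*\check H(\zeta)\|^2$ for every $x$.

Fix a real unit vector $x$ and set
\[
f(\theta)=\sup_{r\ge1}\|x^*H(re^{i\theta})\|^2+2\sup_{r\le1}\|x^*\check H(re^{i\theta})\|^2 .
\]
The function $x^*H$ has norm one in the Hardy space $H^2$ of the exterior of the disc.
Since $A^*A+U_2^*U_2=\Ib$, the function $x^*\check H$ has norm one in $H^2$ of the disc.
The Hardy--Littlewood radial maximal theorem \cite{Garnett}, applied to each coordinate, gives $\int f\,d\theta\lesssim1$.

Let $\tilde J=\{\theta:|\theta-\omega_J|\le2|J|\}$. Integration over $\Delta_J$ in polar coordinates gives
$|J|\,x^*\Sigma_Jx\lesssim\int_{\tilde J}f\,d\theta$.
If $\theta\in\tilde J$, then $6|J|\le\delta(\theta)\le20|J|$ by (\ref{Whit}).
Thus $J$ has length at least $\delta(\theta)/20$ and lies within $\delta(\theta)/2$ of $\theta$.
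Each $\theta$ therefore belongs to at most $20$ of the $\tilde J$, and (ii) follows.

(iii) Since $M\ge\log2$, we may assume $\eta\le1/144$ and $\nu(\eta)\ge1$. Put $t=\lfloor1/(144\eta)\rfloor$.
For each arc $J$ of length $\eta$, choose a unit vector $x_J$ with $\|e^{i\omega_J}A^*x_J-x_J\|\le18\eta$.
Then $\|e^{ik\omega_J}A^{*k}x_J-x_J\|\le18k\eta\le1/4$ for $k\le2t$. The vectors
\[
y_J=\frac1t\sum_{k=0}^{t-1}e^{ik\omega_J}A^{*k}x_J
\]
therefore satisfy $\|y_J\|\le1$ and $\|A^{*t}y_J\|\ge3/4$.
The midpoints $\omega_J$ belong to a grid of $2\pi/\eta$ equally spaced points.
Parseval's identity on this grid gives, for each unit vector $v$,
\begin{equation}\label{Bessel}
\sum_J|v^*y_J|^2\le\sum_J\Big\|\frac1t\sum_{k=0}^{t-1}e^{-ik\omega_J}A^kv\Big\|^2\le\frac{2\pi}{\eta t}\lesssim1 .
\end{equation}
Let $\Pi$ be the spectral projection of $A^tA^{*t}$ for the eigenvalues above $1/4$, and let $j$ be its rank.
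Then $\|\Pi y_J\|^2\ge\frac9{16}-\frac14$. Summing (\ref{Bessel}) over an orthonormal basis of the range of $\Pi$ gives $\nu(\eta)\lesssim j$.
By (\ref{Qlow}), $q_j\ge(t+1)/4\gtrsim1/\eta$. Hence
$\log(\nu(\eta)+1)\lesssim\log(j+1)\le M/q_j\lesssim M\eta$.
\eop

\section{Upper bound on the Grammian error.}\label{UpSect}

We use the following facts about a real centered Gaussian matrix $Y$. The first three are standard; see \cite{BLM}.
\begin{itemize}
\item[(G1)] If $\Cov(Y)\le\Cov(\tilde Y)$, with $\tilde Y$ centered Gaussian, then $\E\Psi(Y)\le\E\Psi(\tilde Y)$ for convex $\Psi$.
\item[(G2)] Let $\Psi$ be $1$-Lipschitz in $\|\cdot\|_F$, and let $\|\Cov(Y)\|\le v^2$. Then $\Psi(Y)$ has variance at most $v^2$, and
$\Pb\{\Psi(Y)>\E\Psi(Y)+vu\}\le e^{-u^2/2}$ for $u\ge0$.
\item[(G3)] (Sudakov--Fernique.) Of two centered Gaussian processes, one whose increments all have larger variance has the larger expected supremum.
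\item[(G4)] $\E\|YY^*-\E YY^*\|\le2\,\E\|YY'^*\|$.
\item[(G5)] If $\|\E YY^*\|\le\sigma^2$, $\|\E Y^*Y\|\le\sigma^2$ and $\E\|Y\|_F^2\le m\sigma^2$ with $m\ge1$, then
$\E\|Y\|\lesssim\sigma\sqrt{\log(m+1)}$.
\end{itemize}
For (G4), Jensen's inequality bounds the left side by $\E\|YY^*-Y'Y'^*\|$.
This matrix equals $Y_+Y_-^*+Y_-Y_+^*$, where $Y_\pm=(Y\pm Y')/\sqrt2$ are independent copies of $Y$.
Fact (G5) comes from the noncommutative Khintchine inequality \cite{Buchholz},
$\E\tr W^{2p}\le(2p)^p\tr(\E W^2)^p$ for a symmetric centered Gaussian matrix $W$.
Apply it to $W=\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$ with $p=\lceil\log(m+1)\rceil$.

We need two lemmas on matrices with independent columns.
In the first, the logarithm does not multiply the column lengths.
Decoupling the Gram matrix for this purpose is a known device; compare \cite[Section 5.5]{Versh}.

\begin{lem}\label{Col}
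Let $Y$ have $m$ rows and independent centered Gaussian columns with covariances $\Gamma_j$.
If $\tr\Gamma_j\le h^2$ for all $j$ and $\|\sum_j\Gamma_j\|\le a^2$, then $\E\|Y\|\lesssim h+a\sqrt{\log(m+1)}$.
\end{lem}

\Prf
Scale so that $a=1$, and put $L=\log(m+1)$. The matrix $\E Y^*Y$ is diagonal, so (G4) gives
\begin{equation}\label{Self}
\E\|Y\|^2\le h^2+2\,\E\|Y'^*Y\| .
\end{equation}
Condition on $Y'$ and let $W=Y'^*Y$. Then $\E WW^*\le Y'^*Y'$, which has rank at most $m$.
The matrix $\E W^*W$ is diagonal with entries $\|\Gamma_j^{1/2}Y'\|_F^2$.
By (G5), the conditional mean of $\|W\|$ is $\lesssim\sqrt L\,(\|Y'\|+\beta)$, where $\beta=\max_j\|\Gamma_j^{1/2}Y'\|_F$.

Let $\theta_j=\|\Gamma_j\|$, so that $\theta_j\le1$ and $\sum\theta_j\le m$.
The matrix $\Gamma_j^{1/2}Y'$ has mean square Frobenius norm at most $h^2$ and covariance of norm at most $\theta_j$.
For $u^2\ge2$, (G2) gives
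\[
\Pb\{\beta>h+u\}\le\sum_je^{-u^2/(2\theta_j)}\le\sum_j\theta_je^{-u^2/2}\le me^{-u^2/2}.
\]
Thus $\E\beta\lesssim h+\sqrt L$. By (\ref{Self}), $b=(\E\|Y\|^2)^{1/2}$ satisfies
$b^2\lesssim h^2+\sqrt L\,(b+h+\sqrt L)$, and so $b\lesssim h+\sqrt L$.
\eop

The second lemma combines any number of scales without loss.

\begin{lem}\label{Graded}
Let $Y=(Y_1|Y_2|\cdots)$ have finitely many columns, which are independent and centered Gaussian,
with covariances $\Gamma_j$ satisfying $\tr\Gamma_j\le h^2$.
Suppose that the block $Y_k$ has at most $\exp(2^k)$ columns, and that their covariances sum to at most $\alpha2^{-k}\Ib$. Then
\[
\E\|Y\|\lesssim h+\sqrt\alpha,\qquad \E\|Y'^*Y\|\lesssim h\sqrt\alpha+\alpha .
\]
\end{lem}

\Prf
Scale so that $\alpha=1$. Let $\beta_k=\max_j\|\Gamma_j^{1/2}Y_k'\|_F$, where $j$ ranges over all columns of $Y$.
If $j$ is in block $l$, then $\Gamma_j^{1/2}Y_k'$ has mean square Frobenius norm at most $2^{-k}h^2$
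and covariance of norm at most $2^{-k-l}$. By (G2),
\[
\Pb\{\beta_k>2^{-k/2}(h+u)\}\le\sum_{l\ge1}\exp\big(2^l(1-u^2/2)\big),
\]
and therefore $\E\beta_k\lesssim2^{-k/2}(h+1)$.

Condition on $Y'$ and write $\E_Y$ for the conditional mean.
Put $W_{k,l}=Y_k'^*Y_l$ and $W_{k,\ge l}=Y_k'^*(Y_l|Y_{l+1}|\cdots)$.
The latter matrix has at most $\exp(2^k)$ rows and independent columns.
Their covariances have trace at most $\beta_k^2$, and their sum has norm at most $2^{1-l}\|Y'\|^2$. Lemma \ref{Col} gives
\begin{equation}\label{Block}
\E_Y\|W_{k,l}\|\le\E_Y\|W_{k,\ge l}\|\lesssim\beta_k+2^{(k-l)/2}\|Y'\| .
\end{equation}
By (G2), the conditional variance of $\|W_{k,l}\|$ is at most $2^{-l}\|Y'\|^2$.
The mean of a maximum is at most the largest mean plus the square root of the sum of the variances. Hence, for $s\ge0$,
\begin{equation}\label{Diag}
\E_Y\max_{k>s}\|W_{k,k+s}\|\lesssim\sum_{k>s}\beta_k+2^{-s/2}\|Y'\| .
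\end{equation}

Consider the blocks of $Y'^*Y$ with $l\ge k$. Group those with $l<2k$ by diagonals, and the others by rows.
The matrix formed by these blocks has norm at most
\[
\sum_{s\ge0}\ \max_{k>s}\|W_{k,k+s}\|+\sum_{k\ge1}\|W_{k,\ge2k}\| .
\]
By (\ref{Block}) and (\ref{Diag}), this has conditional mean $\lesssim\sum_kk\beta_k+\|Y'\|$.
The blocks with $l<k$ are handled by exchanging $Y$ and $Y'$. Thus $\E\|Y'^*Y\|\lesssim h+1+\E\|Y\|$.
Inequality (\ref{Self}) now gives $\E\|Y\|\lesssim h+1$, and both claims follow.
\eop

We apply this to two matrices which have one column for each arc of Theorem \ref{Arcs}.
Let $\Omega_J$ be the $T\times T$ matrix with entries $\int_J\cos((s-t)\omega)$.
Then $\Omega_J\ge0$, $\sum_J\Omega_J=\Ib_T$ and $\tr\Omega_J=T|J|/2\pi$.
With independent standard Gaussian vectors $g_J$ and $\tilde g_J$, define
\[
Y=\big(\Sigma_J^{1/2}g_J\big)_J,\qquad V=\big(|J|^{-1/2}\Omega_J^{1/2}\tilde g_J\big)_J .
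\]
Let $K$ be the constant in Theorem \ref{Arcs}(iii).
Put the arcs of length $\eta$ in block $k$, where $2^{k-1}<2KM\eta\le2^k$.
If such an arc exists, then $KM\eta\ge\log2$, and so $k\ge1$.
Different dyadic lengths go to different blocks.
Block $k$ has at most $\exp(2^k)$ arcs, and for these $1/\eta\lesssim M2^{-k}$.
By Theorem \ref{Arcs}(i) and (ii), Lemma \ref{Graded} applies to both matrices with $\alpha\asymp M$. It gives
\begin{equation}\label{YV}
\E\|Y\|\lesssim\sqrt N,\qquad \E\|V\|\lesssim\sqrt T+\sqrt M,\qquad \E\|V^*V'\|\lesssim\sqrt{TM}+M .
\end{equation}

\begin{lem}\label{Comp}
For every fixed real matrix $F$ with $T$ rows, $\ \E\|ZF\|\lesssim\sqrt N\,\|F\|+\E\|V^*F\|$.
\end{lem}

\Prf
By (\ref{CovZ}) and Theorem \ref{Arcs}(i), $\E(\tr\Phi^*Z)^2\le\sum_J\tr(\Phi^*\Sigma_J\Phi\,\Omega_J)$.
The right side is the covariance form of $\sum_J\Sigma_J^{1/2}G_J\Omega_J^{1/2}$,
where the $G_J$ are independent $n\times T$ matrices with independent standard Gaussian entries.
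For unit vectors $x$ and $y$, put $u_J=\Sigma_J^{1/2}x$ and $v_J=\Omega_J^{1/2}Fy$. By (G1) and (G3),
\[
\E\|ZF\|\le\E\sup_{x,y}\sum_Ju_J^*G_Jv_J
\le\E\sup_{x,y}\sum_J\big(\|v_J\|\,g_J^*u_J+\|u_J\|\,\tilde g_J^*v_J\big).
\]
To check the hypothesis of (G3), fix $J$ and take two pairs $(u,v)$ and $(\tilde u,\tilde v)$.
The increment variance of the last summand exceeds that of $u^*G_Jv$ by
\[
\big(\|u\|\|v\|-\|\tilde u\|\|\tilde v\|\big)^2
+2\big(\|u\|\|\tilde u\|-u^*\tilde u\big)\big(\|v\|\|\tilde v\|-v^*\tilde v\big)\ge0 .
\]
Now $\sum_J\|v_J\|^2\le\|F\|^2$, and $\sum_J|J|\,\|u_J\|^2\lesssim1$ by Theorem \ref{Arcs}(ii).
By the Cauchy--Schwarz inequality, the last supremum is $\lesssim\|F\|\,\|Y\|+\|V^*F\|$. Apply (\ref{YV}).
\eop

\noindent{\em Proof of Theorem \ref{Main}(a):}
We use Lemma \ref{Comp} and (\ref{YV}) three times, with $F=\Ib_T$, then $F=V'$, and then $F=Z'^*$.
In the last two cases we condition on $F$. This gives
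\begin{align}
\E\|Z\|&\lesssim\sqrt N+\E\|V\|\lesssim\sqrt N+\sqrt T,\nonumber\\
\E\|ZV'\|&\lesssim\sqrt N\,\E\|V'\|+\E\|V^*V'\|\lesssim\sqrt{NT}+N,\nonumber\\
\E\|ZZ'^*\|&\lesssim\sqrt N\,\E\|Z'\|+\E\|Z'V\|\lesssim\sqrt{NT}+N.\label{Dec}
\end{align}
By (G4), $\E\|X\|\lesssim\sqrt{NT}+N$. This is (a).
The upper bound in (c) follows, because $\Ph\ge0$.
\eop

\section{Matching lower bounds.}\label{LowSect}

The two terms of $N$ have different causes.
The term $D$ is visible in the action of $X$ on one eigenvector of $A$.
The term $M$ comes from the most extreme of many narrowband signals.
We write $\mathcal F_t$ for the Fej\'er kernel, whose Fourier coefficients are $(1-|k|/t)_+$.

\begin{lem}\label{LowD}
Let $T\ge q_1$. Then $\E\|Z\|^2\gtrsim D$, and $\E\|Xx\|\gtrsim\sqrt{DT}$ for some fixed unit vector $x\in\mathbb C^n$.
\end{lem}

\Prf
Testing $Q$ on an eigenvector of $A^*$ gives $q_1\ge1/(1-|\lambda_j|^2)$, and so $1-|\lambda_j|\ge1/(2T)$.
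If $1-|\lambda|\ge1/(2T)$ and $|\theta|\le1/T$, then $|e^{i(\omega-\theta)}-\lambda|\le3|e^{i\omega}-\lambda|$.
The kernel $\mathcal F_T$ has mass $\gtrsim1$ on $|\theta|\le1/T$, so for such $\lambda$,
\begin{equation}\label{Fej}
\mathcal F_T*p_\lambda\gtrsim p_\lambda .
\end{equation}
Choose $\omega$ with $\tau(\omega)=D$. Then
\[
\E\|Z\|^2\ge\frac1T\,\E\Big\|\sum_{t=1}^Tz_te^{-it\omega}\Big\|^2=\mathcal F_T*\tau(\omega)\gtrsim D .
\]

Let $\lambda$ be an eigenvalue of $A$ nearest to $e^{i\omega}$, and let $Ax=\lambda x$ with $\|x\|=1$.
The Gaussian fourth moment formula gives
$\E X^2=\sum_{|k|<T}(T-|k|)\big((\tr R_k)R_k+R_k^2\big)$.
The spectrum of $A$ is closed under conjugation. Therefore, by (\ref{Fej}),
\[
\E\|Xx\|^2=T\sum_j\mathcal F_T*p_{\lambda\bar\lambda_j}(0)+T\,\mathcal F_T*p_{\lambda^2}(0)
\gtrsim T\sum_j\frac{1-|\lambda_j|^2}{|1-\lambda\bar\lambda_j|^2}.
\]
By the choice of $\lambda$,
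$|1-\lambda\bar\lambda_j|\le|e^{i\omega}-\lambda_j|+|e^{i\omega}-\lambda|\le2|e^{i\omega}-\lambda_j|$.
The last sum is thus at least $D/4$.
Finally, the coordinates of $Xx$ are polynomials of degree two in Gaussian variables.
Their $L^2$ and $L^4$ norms are equivalent up to an absolute constant \cite[Section 3.2]{LT}.
Hence $\E\|Xx\|^4\lesssim(\E\|Xx\|^2)^2$, and H\"older's inequality gives $\E\|Xx\|\gtrsim(\E\|Xx\|^2)^{1/2}$.
\eop

In the next lemma, $s_1(Z),\dots,s_n(Z)$ are the square roots of the eigenvalues of $ZZ^*$.

\begin{lem}\label{LowM}
There are absolute constants $K_1,c_1>0$ with the following property. Suppose that $M\ge K_1D$, and let $u=c_1\sqrt M$. Then
\[
\Pb\{s_1(Z)>\sqrt T+u\}\ge\tfrac12\ \text{ if }T\ge q_1,\qquad
\Pb\{s_n(Z)<\sqrt T-u\}\ge\tfrac12\ \text{ if }T\ge N .
\]
\end{lem}

We do not need the narrowband signals to be independent.
A trace inequality adds their contributions, and concentration shows that the total cannot come from a rare event.

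\medskip
\Prf
By Lemma \ref{Basic}, choose $j$ with $t_j\log(j+1)\ge M/4$. Let $t=\min(t_j,T)$.
Since $t_j\le4q_1\le4\min(T,D)$, we have
\begin{equation}\label{tchoice}
t\log(j+1)\ge M/16,\qquad t\le4D .
\end{equation}

{\em Narrowband directions.}
Let $S_t=\mathcal F_t*S$. This is the covariance of $t^{-1/2}\sum_{k=1}^tz_ke^{-ik\omega}$,
so $0\le S_t\le t\Ib$ and $\int S_t=\Ib$. By Parseval's identity,
\[
\int S_t^2\ge\sum_{k=0}^{t-1}(1-k/t)^2A^kA^{*k}\ge\frac t3\,A^{t-1}A^{*(t-1)} .
\]
Because $t-1<t_j$, the right side has at least $j$ eigenvalues above $t/12$.
Let $S^\sharp(\omega)$ be the part of $S_t(\omega)$ belonging to eigenvalues at least $t/24$.
Then $S_t^2\le\frac t{24}S_t+tS^\sharp$, so $\int S^\sharp$ has at least $j$ eigenvalues above $1/24$. Thus
\[
0\le\int S^\sharp\le\Ib,\qquad \int\tr S^\sharp\ge j/24 .
\]
Call a unit vector $x\in\mathbb C^n$ {\em narrowband} if $x^*S_t(\omega)x\ge t/24$ for some $\omega$.
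Let $\phi\ge0$ be convex on $[0,\infty)$. Then $\tr\phi(ZZ^*)\ge\int\tr\big(S^\sharp\phi(ZZ^*)\big)$.
Expand $S^\sharp(\omega)$ in its eigenvectors and use $x^*\phi(ZZ^*)x\ge\phi(\|Z^*x\|^2)$. This gives
\begin{equation}\label{Peierls}
\E\tr\phi(ZZ^*)\ge\frac j{24}\ \inf_{x\ \rm narrowband}\E\,\phi(\|Z^*x\|^2).
\end{equation}

{\em One direction.}
Let $x$ be narrowband at $\omega$. Diagonalize $\|Z^*x\|^2=\sum_l\gamma_lg_l^2$,
with independent standard Gaussian $g_l$, $\gamma_1\ge\gamma_2\ge\dots\ge0$ and $\sum\gamma_l=T$.
Take $r=\lfloor T/t\rfloor$ disjoint time intervals of length $t$, and put $m=2r$, so that $mt\ge T$.
The form $\|Z^*x\|^2$ dominates the sum, over these intervals, of $t^{-1}|\sum_kx^*z_ke^{-ik\omega}|^2$.
That sum has rank at most $m$ and mean at least $rt/24$.
Hence $\bar\gamma=(\gamma_1+\dots+\gamma_m)/m\ge t/48$.
Average over the $g_l$ with $l>m$, and over permutations of $g_1,\dots,g_m$. Jensen's inequality gives
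\begin{equation}\label{Chi}
\E\,\phi(\|Z^*x\|^2)\ge\E\,\phi(\xi),\qquad \xi=T+\bar\gamma(\chi_m^2-m).
\end{equation}

By Stirling's formula, the density of $\chi_m^2$ at $m(1+w)$ is $\asymp m^{-1/2}(1+w)^{m/2-1}e^{-mw/2}$.
Integrating over an interval of length $\sqrt m/4$, we find an absolute $K_0\ge1$ such that
\begin{align*}
\Pb\{\chi_m^2-m\ge\sqrt{my}+y\}&\ge e^{-K_0y}\qquad(y\ge1),\\
\Pb\{\chi_m^2-m\le-\tfrac12\sqrt{my}\}&\ge e^{-K_0y}\qquad(1\le y\le m).
\end{align*}
Set $y=M/(16K_0t)$ and $u=\sqrt{ty}/400$, which defines $c_1$.
By (\ref{tchoice}), $e^{-K_0y}\ge1/(j+1)$, and $y\ge1$ when $K_1\ge64K_0$.
If $T\ge N$, then also $y\le m$ and $2u\le\sqrt T$.
On the first event, $\xi\ge T+4u\sqrt T+4u^2=(\sqrt T+2u)^2$.
On the second, $\xi\le T-4u\sqrt T\le(\sqrt T-2u)^2$.

For the two assertions of the lemma we use, respectively, the convex functions
\[
\phi(v)=\big(\sqrt v-\sqrt T-u\big)_+^2\qquad\text{and}\qquad\phi(v)=\big(\sqrt T-u-\sqrt v\big)_+^2 .
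\]
In either case, (\ref{Peierls}) and (\ref{Chi}) give
\begin{equation}\label{Total}
\E\tr\phi(ZZ^*)\ge\frac j{24}\cdot\frac{u^2}{j+1}\ge\frac{c_1^2M}{48}.
\end{equation}

{\em Concentration.}
Let $\Psi(Z)=(\tr\phi(ZZ^*))^{1/2}$.
The vector of singular values is $1$-Lipschitz in $\|\cdot\|_F$ by Mirsky's inequality, and hence so is $\Psi$.
By (G2) and (\ref{CovZ}), its variance is at most $D$.
If $\Pb\{\Psi>0\}<1/2$, then $(\E\Psi)^2\le\frac12\E\Psi^2$, and so $\E\Psi^2\le2D$.
This contradicts (\ref{Total}) when $K_1>96/c_1^2$.
The event $\{\Psi>0\}$ is the event in the lemma.
\eop

\noindent{\em Proof of the lower bounds in Theorem \ref{Main}:}
Write $X=X_+-X_-$ for the decomposition into positive and negative parts.
Then $\|X_-\|=T(1-\lambda_{\min}(\Ph))_+$.

If $M\ge K_1D$, then $N\asymp M$. Lemma \ref{LowM} gives $\E\|X\|\ge\frac12(2u\sqrt T+u^2)$ for $T\ge q_1$,
and $\E\|X_-\|\ge\frac12u\sqrt T$ for $T\ge N$.

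If $M<K_1D$, then $N\asymp D$. Lemma \ref{LowD} gives $\E\|X\|\gtrsim\sqrt{DT}$ and $\E\|X\|+T\gtrsim D$.
The second inequality proves (b) when $T/D$ is below a small constant, and the first proves it otherwise.
Now let $T\ge N$, and take $x$ from Lemma \ref{LowD}.
We have $\|Xx\|^2\le\|X\|\,x^*(X_++X_-)x$, and $\E x^*X_+x=\E x^*X_-x$ because $\E X=0$.
By the Cauchy--Schwarz inequality and part (a),
\[
DT\lesssim(\E\|Xx\|)^2\le2\,\E\|X\|\ \E\|X_-\|\lesssim\sqrt{NT}\ \E\|X_-\| .
\]

We have now proved (b), and (c) for $T\ge N$.
If $T<N$, choose an integer $k$ with $N\le kT\le2N$.
The matrix $\hat P_{kT}$ is an average of $k$ matrices with the law of $\Ph$,
and $(1-\lambda_{\min})_+$ is a convex function.
Therefore $\E(1-\lambda_{\min}(\Ph))_+\ge\E(1-\lambda_{\min}(\hat P_{kT}))_+\gtrsim1$.
\eop

\section{Conditioning of the regression.}\label{RegSect}

We first translate Theorem \ref{Main} into statements about the condition number and about least squares.

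\begin{cor}\label{Cond}
There are absolute constants $K,c,n_0>0$ such that, under the assumptions of Theorem \ref{Main}, the following hold.
\begin{itemize}
\item[(i)] Let $0<\varepsilon\le1$, $u\ge0$ and $T\ge K\varepsilon^{-2}(N+q_1u)$.
With probability at least $1-e^{-u}$, we have $\|\Ph-\Ib\|\le\varepsilon/3$ and $\kappa(\Ph)\le1+\varepsilon$.
\item[(ii)] If $n\ge n_0$, then for every $T$,
$\ \Pb\{\kappa(\Ph)\ge1+c\min(1,\sqrt{N/T})\}\ge c$.
\item[(iii)] Let $u\ge0$ and $T\ge K(N+q_1u)$. With probability at least $1-2e^{-u}$,
the least squares estimate of $A$ from $z_1,\dots,z_{T+1}$ satisfies $\|\hat A-A\|\lesssim\|B\|\sqrt{(n+u)/T}$.
\end{itemize}
\end{cor}

\Prf
(i) Let $\varphi=\max_{j\le n}|s_j(Z)-\sqrt T|$. Then
$\max(\sqrt T\varphi,\varphi^2)\le\|X\|\le2\sqrt T\varphi+\varphi^2$.
Theorem \ref{Main}(a) gives $\E\varphi\lesssim\sqrt N$.
By (G2) and (\ref{CovZ}), $\varphi\le\E\varphi+\sqrt{32q_1u}$ with probability at least $1-e^{-u}$.
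This proves (i). It also shows that $\E\varphi^2\lesssim N$.

(ii) Put $\beta=\min(1,\sqrt{N/T})$ and $\xi=(1-\lambda_{\min}(\Ph))_+\le\min(1,2\varphi/\sqrt T)$.
Then $\E\xi\gtrsim\beta$ and $\E\xi^2\lesssim\beta^2$.
By the Paley--Zygmund inequality, $\Pb\{\xi\ge2c\beta\}\ge2c$ for an absolute $c>0$.
On the other hand, $\lambda_{\max}(\Ph)\ge\tr\Ph/n$.
This variable has mean one and variance $2\tr(\Cov(Z)^2)/(nT)^2$, which is at most $2\beta^2/n$ by (\ref{CovZ}).
For $n\ge2/c^3$, it is at least $1-c\beta$ with probability at least $1-c$.
When both events occur, $\kappa(\Ph)\ge1+c\beta$.

(iii) We have $\hat A-A=W(T\Ph)^{-1}$, where $W=\sum_tB\epsilon_tz_t^*$.
For unit vectors $x,y$ and real $\theta$, successive conditioning gives
$\E\exp\big(\theta x^*Wy-\frac12\theta^2\|B\|^2T\,y^*\Ph y\big)\le1$.
Take a union bound over a $1/4$-net of the sphere for each of $x$ and $y$, of size at most $9^n$.
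Outside a set of probability $e^{-u}$, the inequality $\Ph\le2\Ib$ then implies $\|W\|\lesssim\|B\|\sqrt{T(n+u)}$.
Now use (i) with $\varepsilon=1$.
\eop

Some restriction on $n$ is needed in (ii), since $\kappa=1$ when $n=1$.
We next ask which filters need the fewest samples.

\begin{cor}\label{Best}
Every stable IN pair with $n$ states and $d\le n$ inputs has
$N\ge n+\frac n{2d}\log(1+n/2)$.
Parallel delay lines whose lengths differ by at most one attain this bound up to an absolute constant.
\end{cor}

\Prf
The matrix $\Ib-A^kA^{*k}=\sum_{l<k}A^lBB^*A^{*l}$ has rank at most $kd$.
Take $k=\lfloor n/2d\rfloor$ and $j=\lceil n/2\rceil$. By (\ref{Qlow}), $q_j\ge k+1\ge n/2d$. Also $D\ge n$.
The delay lines have $D=n$ and $q_1=\lceil n/d\rceil$.
\eop

Thus, with a single white Gaussian input, no choice of poles avoids the order $n\log n$.
The order $n$ is attainable exactly when $d\gtrsim\log n$.

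We now verify the other rows of the table in Section \ref{Intro}.
In the first two, $Q=\Ib/(1-\rho^2)$. For $A=\rho\Ib$, we have $D=n(1+\rho)/(1-\rho)$.
For the damped cyclic shift, $\tau(\omega)=np_{\rho^n}(n\omega)$, so $D\asymp n+1/(1-\rho)$.
For the Laguerre filter, $\tau=np_\rho$, so $N\lesssim D\log(n+1)\asymp n\log(n+1)/(1-\rho)$.
Its spectral density has rank one, and therefore
\[
\frac{n^2}{1-\rho}\asymp\int\tau^2=\int\tr S^2\le2\tr Q\le2M\sum_{j=1}^n\frac1{\log(j+1)}\lesssim\frac{Mn}{\log(n+1)} .
\]
This is the matching lower bound.

The upper bound does not require white Gaussian inputs.

\begin{cor}\label{Other}
Let $(A,B)$ be a stable IN pair and $z_t=\sum_{k\ge0}A^kB\epsilon_{t-1-k}$. Suppose that either
\begin{itemize}
\item[(i)] the input is a centered Gaussian sequence whose covariance operator on $\ell^2$ has norm at most $b$; or
\item[(ii)] the scalar inputs $\xi$ are independent, with mean zero, variance one and $\Pb\{|\xi|>s\}\le2e^{-s^2/b}$ for all $s>0$.
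\end{itemize}
Then $\E\|\Ph-\E\Ph\|\le K(b)\,(\sqrt{N/T}+N/T)$, where $K(b)$ depends only on $b$.
\end{cor}

\Prf
In case (i), use (G4), then (G1) on each factor, and then (\ref{Dec}).

In case (ii), enumerate the scalar inputs as $\xi_k$. Write
\[
X=\sum_k(\xi_k^2-1)W_{kk}+\sum_{k\ne l}\xi_k\xi_lW_{kl},
\]
with fixed matrices $W_{kl}=W_{lk}$. By truncation and $L^2$ convergence, we may treat the sums as finite.
For Gaussian $\xi_k$, the first sum is the conditional mean of $X$ given the $|\xi_k|$.
Each sum then has expected norm at most $2\E\|X\|$.
It remains to compare each sum with its Gaussian version.

We use two standard facts. First, replacing $\xi_k\xi_l$ by $\xi_k\xi_l'$ in the second sum changes its expected norm
by at most an absolute factor, in either direction \cite[Section 3.1]{dlPG}.
Second, let $(\eta_k)$ and $(\tilde\eta_k)$ be sequences of independent centered variables
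with $\Pb\{|\eta_k|>s\}\le L\,\Pb\{L|\tilde\eta_k|>s\}$ for all $s>0$, where $L\ge1$.
Then $\E\|\sum\eta_kv_k\|\le4L^2\,\E\|\sum\tilde\eta_kv_k\|$ for vectors $v_k$ in any normed space
\cite[Lemmas 4.6 and 6.3]{LT}.
With $L$ depending only on $b$, this compares $\xi_k^2-1$ with $g_k^2-1$, and $\xi_k$ with $g_k$, for standard Gaussian $g_k$.
Apply it once to the first sum and twice to the decoupled second sum.
\eop

Case (i) includes colored inputs with bounded spectral density.
It also includes a filter started from $z_0=0$ with white inputs, for which $\|\E\Ph-\Ib\|\le q_1/T$.

\section{Summary.}

For a stable IN pair in steady state with white Gaussian input, the expected Grammian error falls to a small level $\varepsilon$
after a number of samples of order $N/\varepsilon^2$, and not before.
The number $N$ is computed from the poles and one Stein equation.
Its first term adds up the delays of the poles which act at a common frequency.
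Its second term counts the directions with long memory, and depends on their number only through a logarithm.
Slow modes at a common frequency are therefore expensive, while slow modes at separated frequencies cost little more than one of them.

The constants are absolute, but we have not tried to make them small.
The lower bounds are proved only for stationary white Gaussian inputs.
For $T<q_1$, we determine the order of the shortfall of the smallest eigenvalue, but not that of the full spectral norm.

\end{document}
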